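\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Coordinate Momentum in Zero-Order SignSGD and Muon:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{JAGUAR SignSGD} is a zero-order method that Petrov et al.\ proposed for fine-tuning language models with little memory. Their main theorem gives its convergence rate on smooth stochastic non-convex problems with an inexact oracle. We give a self-contained proof of this theorem in about one page. It consists of a scalar estimate for the sampled coordinate and one telescoping sum. The proof covers all parameter values under the original assumptions. The resulting bound is also stronger: the initial-gradient term disappears, and the variance term is smaller by a factor of $\sqrt d$. The same argument proves the companion theorem for \texttt{JAGUAR Muon}.
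\end{abstract}

\section{Introduction}

Adapting a pre-trained language model to a new task means approximately solving
\begin{equation}\label{eq:problem}
f^*:=\min_{x\in\R^d}\big\{f(x):=\E_{\xi\sim\mathcal D}[f(x,\xi)]\big\},
\end{equation}
with weights $x$, a data sample $\xi$, and a loss that is generally non-convex. SignSGD \cite{bernstein} and Muon \cite{jordan} approach this problem by normalizing a gradient estimate, entrywise and spectrally respectively.

When backpropagation does not fit in memory, the estimate can be built from loss values alone \cite{malladi}. Such a Zero-Order (ZO) method sees an inexact value $\hat f(x,\xi)$. Two of these values approximate the derivative along the basis vector $e_i$:
\begin{equation}\label{eq:fd}
\widetilde\nabla_i f(x,\xi):=\frac{\hat f(x+\tau e_i,\xi)-\hat f(x-\tau e_i,\xi)}{2\tau}.
\end{equation}
Petrov et al.\ \cite{petrov} feed one such difference per iteration into a momentum vector and step along its sign. The difficulty in the analysis is that all $d$ weights move while only one momentum entry is refreshed. This paper shows that the difficulty can be handled one iteration at a time, without ever bounding the accumulated momentum error.

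\section{Related Work and Our Contributions}

\textbf{ZO coordinate estimators.}
A memory of partial derivatives appears in SEGA \cite{hanzely}. Its biased variant JAGUAR is due to Nazykov et al.\ \cite{nazykov}, and the ZO form to Veprikov et al.\ \cite{veprikov}. Petrov et al.\ add a momentum parameter $\beta$. With stepsize $\gamma$ and $\delta_0:=f(x^0)-f^*$, their main result \cite[Theorem 1]{petrov} bounds the expected $\ell_1$-norm of the gradient after $T$ iterations by
\begin{equation}\label{eq:original}
\mathcal O\left[\frac{\delta_0}{\gamma T}+\frac{d\norm{\nabla f(x^0)}_2}{T\sqrt{1-\beta}}+\frac{d^2L\gamma}{1-\beta}+\sqrt{1-\beta}\,d\sigma+dL\tau+\frac{d\Delta}{\tau}\right].
\end{equation}
Theirs is the only earlier proof of \eqref{eq:original} that we know. It expands the squared momentum error into six terms and estimates each, using a lemma from \cite{veprikov}. It then unrolls the recursion, takes square roots, substitutes into a descent lemma from \cite{sun}, and sums a second geometric series.

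That last summation needs an additional argument. For $T\ge d/(1-\beta)$, the coefficient of $\norm{\nabla f(x^0)}_2$ that it produces is
\[
\frac{\sqrt d}{T}\sum_{t=0}^{T}\Big(1-\frac{1-\beta}{d}\Big)^{t/2}\asymp\frac{d^{3/2}}{T(1-\beta)},
\]
which exceeds the coefficient in \eqref{eq:original} by a factor of $\sqrt{d/(1-\beta)}$. Our proof has no such step, and it confirms that \eqref{eq:original} is true as stated.

\textbf{Momentum techniques.}
The descent inequality \eqref{eq:descent}, which we derive in two lines, is standard for normalized and sign methods \cite{cm,sun}. Jiang et al.\ \cite{jiang} sharpen the first-order analysis of \cite{sun} by a factor of $\sqrt d$, and our saving in the variance term is analogous. Lyapunov functions that add a squared estimation error to the objective are also well known; see Cutkosky and Orabona \cite{co}. The idea of charging the error of a zero initial momentum to $\delta_0$ is used, for example, by Cheng et al.\ \cite{cheng}.

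The work closest to ours in technique is \cite[Theorem 2.3]{nazykov}, which applies such a Lyapunov function to stochastic Frank--Wolfe. That theorem takes a recursion for the estimation error as a hypothesis, fixes the stepsize, and keeps the initial error in its bound.

\textbf{Matrix optimization.}
Sign and Muon steps both maximize a linear function over a norm ball. We borrow this viewpoint from Pethick et al.\ \cite{pethick} and Kovalev \cite{kovalev}. Remark~\ref{rem:ns} uses multiplicatively approximate maximizers, as in \cite{kim}.

Table~\ref{tab:compare} compares the two proofs. None of the cited results is used as a black box below.

\begin{table}[h]
\centering\small
\caption{Ingredients and outcomes of the two proofs.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Petrov et al.\ \cite{petrov} & This paper\\
\midrule
Momentum update & six vector terms & one scalar square\\
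Accumulated momentum error & unrolled recursion & not needed\\
Geometric series & two & none\\
Imported lemmas & two & none\\
Extension to Muon & two more lemmas, a second summation & change of norm\\
\midrule
Initial-gradient term & present & absent\\
Variance term & $\sqrt{1-\beta}\,d\sigma$ & $\sqrt{(1-\beta)d}\,\sigma$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We prove \eqref{eq:original} in a stronger form (Theorem~\ref{thm:sign}). Two choices make the proof short. We compare the old and new momenta with the \emph{same} gradient, which leaves a one-dimensional computation. We also weight the Lyapunov function so that drift, noise and initialization are all absorbed in one telescoping sum.
\item We lower the dimension factor in the $\varepsilon^{-4}$ term of the oracle complexity from $d^4$ to $d^3$ (Corollary~\ref{cor:sign}).
\item We obtain the Muon theorem of \cite{petrov} from the same proof (Theorem~\ref{thm:muon}).
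\end{itemize}

\section{Main results}

\subsection{Preliminaries}

\textbf{Notations.}
For vectors, $\norm{\cdot}_1$ and $\norm{\cdot}_2$ are the usual norms. We identify $\R^{m\times n}$ with $\R^d$, where $d=mn$. Thus, for a matrix, $\norm{\cdot}_2$ always means the Frobenius norm. The sum of the singular values is written $\norm{\cdot}_{\mathcal S_1}$. The symbol $\E_t$ denotes expectation conditional on all samples drawn before iteration $t$.

We work under the three assumptions of \cite{petrov}, with constants $L,\sigma,\Delta>0$.

\begin{assumption}[Smoothness]\label{as:smooth}
The map $\nabla f(\cdot,\xi)$ is $L(\xi)$-Lipschitz in $\norm{\cdot}_2$, and $\E[L(\xi)^2]=L^2$.
\end{assumption}
\begin{assumption}[Gradient variance]\label{as:var}
Every $x$ satisfies $\E\norm{\nabla f(x,\xi)-\nabla f(x)}_2^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Oracle noise]\label{as:oracle}
Every $x$ satisfies $\E|\hat f(x,\xi)-f(x,\xi)|^2\le\Delta^2$.
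\end{assumption}

Integrating the gradient along a segment gives the usual Taylor bound
\begin{equation}\label{eq:taylor}
\big|f(y,\xi)-f(x,\xi)-\ip{\nabla f(x,\xi)}{y-x}\big|\le\tfrac12L(\xi)\norm{y-x}_2^2 .
\end{equation}
Taking expectations shows that $\nabla f(x)=\E\nabla f(x,\xi)$. Since $\E L(\xi)\le L$, the gradient $\nabla f$ is $L$-Lipschitz, and $f$ obeys \eqref{eq:taylor} with constant $L$. The choice $x=x^0$, $y=x^0-\nabla f(x^0)/L$, together with $f(y)\ge f^*$, then yields
\begin{equation}\label{eq:init}
\norm{\nabla f(x^0)}_2^2\le2L\delta_0 .
\end{equation}

\subsection{Zero-Order SignSGD with Coordinate Momentum}

Algorithm~\ref{alg:sign} restates the method. All of its random draws are independent, and $\sign(0)$ may be any fixed number in $[-1,1]$.

\begin{algorithm}[h]
\caption{\texttt{JAGUAR SignSGD} \cite{petrov}}\label{alg:sign}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\R^d$, $\gamma>0$, $\beta\in[0,1)$, $\tau>0$, $T\ge1$. Put $m^{-1}=0$.
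\For{$t=0,1,\dots,T$}
\State Draw $i_t$ uniformly from $\{1,\dots,d\}$ and draw $\xi^t\sim\mathcal D$
\State $m^t_{i_t}=\beta m^{t-1}_{i_t}+(1-\beta)\widetilde\nabla_{i_t}f(x^t,\xi^t)$, and $m^t_i=m^{t-1}_i$ for $i\ne i_t$
\State $x^{t+1}=x^t-\gamma s^t$, where $s^t=\sign(m^t)$
\EndFor
\State \textbf{Output:} $x^{N(T)}$, with $N(T)$ uniform on $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

We use the abbreviations
\begin{equation}\label{eq:abbr}
\alpha:=1-\beta,\qquad p:=\frac{\alpha}{d}\in(0,1],\qquad \eta:=\frac{L\tau}{2}+\frac{\Delta}{\tau},\qquad V:=\sqrt{2(\alpha\sigma^2+d\eta^2)} .
\end{equation}
Our only lemma describes a single refresh of the momentum.

\begin{lemma}\label{lem:refresh}
Under Assumptions \ref{as:smooth}--\ref{as:oracle}, every iteration satisfies
\[
\E_t\norm{m^t-\nabla f(x^t)}_2^2\le(1-p)\norm{m^{t-1}-\nabla f(x^t)}_2^2+pV^2 .
\]
\end{lemma}

\textbf{Discussion.}
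Both sides involve the gradient at the same point $x^t$. The two error vectors therefore differ in one entry only, and the rule for updating $x^t$ plays no role. The lemma is applied once per iteration and is never unrolled.

\begin{theorem}\label{thm:sign}
Under Assumptions \ref{as:smooth}--\ref{as:oracle}, for all $\gamma,\tau>0$, $\beta\in[0,1)$ and $T\ge1$, the output of Algorithm~\ref{alg:sign} satisfies
\[
\E\norm{\nabla f(x^{N(T)})}_1\le\frac{2\delta_0}{\gamma T}+\frac{12\,d^2L\gamma}{1-\beta}+20\sqrt{(1-\beta)d}\,\sigma+10\,dL\tau+\frac{20\,d\Delta}{\tau}.
\]
In particular, the bound \eqref{eq:original} holds.
\end{theorem}

\begin{corollary}\label{cor:sign}
Let $\delta_0>0$ and $\varepsilon\ge60\,d\sqrt{L\Delta}$, and choose
\[
1-\beta=\min\Big\{1,\sqrt{\tfrac{dL\delta_0}{T\sigma^2}}\Big\},\qquad \gamma=\sqrt{\tfrac{(1-\beta)\delta_0}{d^2LT}},\qquad \tau=\sqrt{\Delta/L}.
\]
Then $\E\norm{\nabla f(x^{N(T)})}_1\le\varepsilon$ is reached with
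\[
T=\mathcal O\left[1+\frac{d^2L\delta_0}{\varepsilon^2}+\frac{d^3L\delta_0\sigma^2}{\varepsilon^4}\right].
\]
\end{corollary}

\textbf{Discussion.}
The proof of Theorem~\ref{thm:sign} follows the quantity
\begin{equation}\label{eq:phi}
\Phi_t:=f(x^t)-f^*+\frac{1}{2\Lambda}\norm{m^{t-1}-\nabla f(x^t)}_2^2 .
\end{equation}
Any $\Lambda\ge L$ is a valid smoothness constant for $f$, and gives $\Phi_0\le2\delta_0$ by \eqref{eq:init}. This is why no initial-gradient term arises. We raise $\Lambda$ above $L$ just enough to pay for the noise $V$. The factor $\sqrt d$ is saved because the coordinate variances \emph{sum} to at most $\sigma^2$.

\subsection{Zero-Order Muon with Coordinate Momentum}

Now let the variable be $X\in\R^{m\times n}$ with $n\le m$. \texttt{JAGUAR Muon} is Algorithm~\ref{alg:sign} run on the $d=mn$ entries of $X$, with a different direction. If $M^t=P\Sigma Q^\top$ is a reduced singular value decomposition of the momentum, the direction is $S^t=PQ^\top$. As in the proof in \cite{petrov}, the theorem concerns this exact orthogonalization.

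\begin{theorem}\label{thm:muon}
Under Assumptions \ref{as:smooth}--\ref{as:oracle}, for all $\gamma,\tau>0$, $\beta\in[0,1)$ and $T\ge1$, the output of \texttt{JAGUAR Muon} satisfies
\[
\E\norm{\nabla f(X^{N(T)})}_{\mathcal S_1}\le\frac{2\delta_0}{\gamma T}+\frac{12\,mn^2L\gamma}{1-\beta}+20\sqrt{(1-\beta)n}\,\sigma+10\,m^{1/2}nL\tau+\frac{20\,m^{1/2}n\Delta}{\tau}.
\]
\end{theorem}

\textbf{Discussion.}
This implies \cite[Theorem 2]{petrov}. That result has $m^{3/2}n^2$ in place of $mn^2$, has $m^{1/2}n\sigma$ in place of $\sqrt n\,\sigma$, and contains an initial-gradient term. (Its printed statement omits the factor $L$ from the $\gamma/(1-\beta)$ term; the factor is present in its derivation.) The implemented method replaces $PQ^\top$ by a Newton--Schulz approximation, which the proof also accommodates.

\begin{remark}\label{rem:ns}
Let $S^t=A^K$, where $A^0=M^t/\norm{M^t}_2$ and $A^{k+1}=\frac32A^k-\frac12A^k(A^k)^\top A^k$, and let $S^t=0$ if $M^t=0$. If $K\ge4\ln n$, then Theorem~\ref{thm:muon} holds with its right-hand side multiplied by $4$.
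\end{remark}

\appendix

\section{Proofs for ZO SignSGD with Coordinate Momentum (Algorithm~\ref{alg:sign})}

\subsection{Proof of Lemma~\ref{lem:refresh}}
\begin{proof}
Condition on the past, so that $x=x^t$ and $u=m^{t-1}-\nabla f(x)$ are fixed. Put $\zeta=\nabla f(x,\xi)-\nabla f(x)$ and $b_i=\widetilde\nabla_if(x,\xi)-\nabla_if(x,\xi)$.

By \eqref{eq:taylor} at $y=x\pm\tau e_i$, the central difference of $f(\cdot,\xi)$ is within $L(\xi)\tau/2$ of $\nabla_if(x,\xi)$. Each of the two oracle errors in \eqref{eq:fd} adds at most $\Delta/(2\tau)$ in root mean square. Hence $\E b_i^2\le\eta^2$ by Minkowski's inequality.

If $i_t=i$, the refresh replaces $u_i$ by $\beta u_i+\alpha(\zeta_i+b_i)$ and leaves the other entries unchanged. Since $\E\zeta_i=0$ and $\alpha+\beta=1$,
\begin{align*}
\E\big(\beta u_i+\alpha(\zeta_i+b_i)\big)^2
&=\beta^2u_i^2+2\alpha\beta\,u_i\,\E b_i+\alpha^2\E(\zeta_i+b_i)^2\\
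&\le\beta^2u_i^2+\alpha\beta(u_i^2+\eta^2)+2\alpha^2(\E\zeta_i^2+\eta^2)\\
&\le u_i^2-\alpha u_i^2+2\alpha\big(\alpha\E\zeta_i^2+\eta^2\big).
\end{align*}
Average over $i$ and use $\sum_i\E\zeta_i^2\le\sigma^2$. The expected change in $\norm{u}_2^2$ is then at most $-p\norm{u}_2^2+pV^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sign}}
\begin{proof}
With $\rho=\sqrt d$, the only facts we use about the direction and the norm $\norm{\cdot}_1$ are
\begin{equation}\label{eq:facts}
\norm{s^t}_2\le\rho,\qquad\ip{m^t}{s^t}=\norm{m^t}_1,\qquad\norm{v}_1\le\rho\norm{v}_2\ \text{ for all }v.
\end{equation}
Each step has length at most $h:=\gamma\rho$. Define $\Phi_t\ge0$ by \eqref{eq:phi} with
\[
\Lambda:=L+pV/h .
\]
Fix $t$, and write $g=\nabla f(x^t)$ and $a=\norm{m^t-g}_2$. By \eqref{eq:facts}, $\ip{g}{s^t}\ge\norm{m^t}_1-\rho a\ge\norm{g}_1-2\rho a$. Since $f$ is $\Lambda$-smooth, it follows that
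\begin{equation}\label{eq:descent}
f(x^{t+1})\le f(x^t)-\gamma\norm{g}_1+2ha+\tfrac12\Lambda h^2 .
\end{equation}
Smoothness also gives $\norm{m^t-\nabla f(x^{t+1})}_2\le a+\Lambda h$. Substituting both bounds into \eqref{eq:phi},
\begin{align*}
\Phi_{t+1}&\le f(x^t)-f^*-\gamma\norm{g}_1+\frac{a^2}{2\Lambda}+3ha+\Lambda h^2\\
&\le f(x^t)-f^*-\gamma\norm{g}_1+\frac{(1+p)a^2}{2\Lambda}+\frac{6\Lambda h^2}{p},
\end{align*}
where we used $3ha\le\frac{pa^2}{2\Lambda}+\frac{9\Lambda h^2}{2p}$ and $p\le1$. Lemma~\ref{lem:refresh} gives $(1+p)\E_ta^2\le\norm{m^{t-1}-g}_2^2+2pV^2$. Therefore
\[
\E_t\Phi_{t+1}-\Phi_t+\gamma\norm{\nabla f(x^t)}_1\le\frac{6\Lambda h^2}{p}+\frac{pV^2}{\Lambda}\le\frac{6Lh^2}{p}+7hV .
\]
By induction every $\E\Phi_t$ is finite. Take expectations and sum over $t=0,\dots,T$. We have $\Phi_{T+1}\ge0$ and $T+1\le2T$, and $\Phi_0\le2\delta_0$ by \eqref{eq:init} because $m^{-1}=0$. Dropping the gradient term with $t=0$ and dividing by $\gamma T$ gives
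\begin{equation}\label{eq:final}
\E\norm{\nabla f(x^{N(T)})}_1\le\frac{2\delta_0}{\gamma T}+\frac{12\,d\rho^2L\gamma}{\alpha}+14\rho V .
\end{equation}
It remains to insert $\rho=\sqrt d$ and $14V\le20(\sqrt\alpha\,\sigma+\sqrt d\,\eta)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sign}}
\begin{proof}
Put $B=dL\delta_0/T$, so that $\alpha=\min\{1,\sqrt B/\sigma\}$. The first two terms in Theorem~\ref{thm:sign} sum to
\[
14\sqrt{dB/\alpha}=14\sqrt d\,\max\{B^{1/2},(B\sigma^2)^{1/4}\}.
\]
The third term is at most $20\sqrt d\,(B\sigma^2)^{1/4}$. These three terms total at most $\varepsilon/2$ once $B\le c\min\{\varepsilon^2/d,\ \varepsilon^4/(d^2\sigma^2)\}$, for a small absolute constant $c>0$. The last two terms sum to $30\,d\sqrt{L\Delta}\le\varepsilon/2$.
\end{proof}

\section{Proofs for ZO Muon with Coordinate Momentum}

\subsection{Proof of Theorem~\ref{thm:muon}}
\begin{proof}
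A matrix in $\R^{m\times n}$ has at most $n$ nonzero singular values. Hence $\norm{PQ^\top}_2\le\sqrt n$ and $\norm{\cdot}_{\mathcal S_1}\le\sqrt n\norm{\cdot}_2$. Also $\ip{M^t}{PQ^\top}=\operatorname{tr}\Sigma=\norm{M^t}_{\mathcal S_1}$. So \eqref{eq:facts} holds for the norm $\norm{\cdot}_{\mathcal S_1}$ with $\rho=\sqrt n$. Lemma~\ref{lem:refresh} is unchanged, and \eqref{eq:final} with $d=mn$ gives the claim.
\end{proof}

\subsection{Proof of Remark~\ref{rem:ns}}
\begin{proof}
Let $M^t\ne0$. Each iteration keeps the singular vectors and applies $\varphi(r)=r(3-r^2)/2$ to the singular values. On $[0,1]$ we have $r\le\varphi(r)\le1$, so $\norm{S^t}_2\le\sqrt n$.

On $[0,\frac12]$ we have $\varphi(r)\ge\frac{11}{8}r$, and $(11/8)^K\ge n$. Thus every singular value of $A^0$ that is at least $1/(2n)$ ends up at least $1/2$. The remaining ones sum to at most $\frac12\le\frac12\norm{A^0}_{\mathcal S_1}$. Hence $\ip{M^t}{S^t}\ge\frac14\norm{M^t}_{\mathcal S_1}$, which also holds when $M^t=0$.

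In the notation of the proof of Theorem~\ref{thm:sign}, this gives $\ip{g}{S^t}\ge\frac14\norm{g}_{\mathcal S_1}-2\rho a$ with $\rho=\sqrt n$. The rest of that proof applies with $\frac14\norm{g}_{\mathcal S_1}$ in place of $\norm{g}_1$.
\end{proof}

\end{document}
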